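# A Square Law for the Number of Features Retained by Online SGD with Weight Decay on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many task-relevant directions the first layer of a neural network can retain. The layer is trained by SGD with batch size $B$, constant learning rate $\mu$ and weight decay $\lambda$, on fresh samples with standard Gaussian inputs in $\mathbb R^d$. Let $M=B/(2\mu\lambda)$. Suppose that the width of the layer and $B$ are at most a small multiple of $d$, and that no direction of the layer collapses faster than half the rate of weight decay. For labels carrying $O(1)$ bits, we prove that at every time after a burn-in, the expected number of directions aligned with the task beyond chance is
$$O\big(M/d+(M/d)^2\big).$$
The loss, the initialization and the layers above the first are arbitrary. With noisy pre-activations, an analogous bound holds at every width and batch size, with a factor depending on the signal-to-noise ratio. For $d\log^2d\lesssim M\le d^{3/2}$, a two-layer quadratic network with a suitable loss attains the first bound from random initialization, up to a factor $\log^4 d$. For an explicit task with $k\ll d$ relevant directions, these results give a generalization threshold at $M\approx d\sqrt k$, up to logarithms.

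## 1. Introduction

Trained neural networks often use far fewer directions than their weight matrices provide. Much of the theory of this phenomenon concerns gradient flow or norm minimizers (Ji & Telgarsky, 2020; Le & Jegelka, 2022; Timor et al., 2022), where batch size and learning rate play no role.

Galanti et al. (2022) brought these hyperparameters into the picture. Weight decay discounts old updates, and each sample contributes a rank-one gradient to a fully-connected layer. If the norm of the layer converges, the layer is therefore within relative error $\epsilon$ of rank $O(M\log(1/\epsilon))$, where $M=B/(2\mu\lambda)$. Their experiments confirm the predicted trends. However, $B=8$, $\mu=0.1$ and $\lambda=5\cdot10^{-4}$ already give $M=80{,}000$, far above the width. The argument also does not show that anything is forgotten, since recent gradients depend on old weights. This leaves open whether $M$ limits what a network learns when $M$ exceeds the dimensions of its matrices.

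Other works describe how SGD simplifies a network, through attraction to invariant sets (Chen et al., 2023), jumps to lower rank in linear networks (Wang & Jacot, 2023), or width collapse in a mean-field limit (Liang et al., 2026). Mousavi-Hosseini et al. (2023) show that, for Gaussian inputs and sufficiently strong weight decay, SGD moves the first layer of a two-layer network into the subspace on which the target depends. Our question is how much of that subspace the layer can hold.

Known obstructions to feature learning bound the number of samples or steps required. Examples are arguments based on rotation invariance (Ng, 2004; Warmuth et al., 2021) and the lower bounds for SGD of Barzilai & Shamir (2026). The obstruction proved here remains however long training continues. Its closest antecedents are the reading of $1/(\mu\lambda)$ as an averaging timescale (Wang & Aitchison, 2024), and the rotational drift caused by SGD and weight decay in a linear autoencoder (Pashakhanloo & Koulakov, 2023).

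**Contributions.** All our results concern the first layer, fresh samples and Gaussian inputs.

- For a narrow layer that is *steady* (Definition 2.1) and labels of bounded information, only $O(M/d+(M/d)^2)$ directions of the row space persist (Theorem 3.3). At width $n$, this is informative up to $M\approx d\sqrt n$, whereas the earlier bound requires $M<n$.
- With noisy pre-activations and bounded weights, a layer of any width is a rotation-invariant random matrix plus an approximately low-rank matrix (Theorem 3.4).
- On an explicit task, Theorem 3.3 forces near-chance test error when $M\ll d\sqrt k$ (Corollary 4.1). An explicit network shows that this threshold and the square law are sharp up to logarithms (Theorem 4.2).

The quantity we bound is the number of directions that carry lasting information. The remaining singular values of the layer need not be small.

## 2. Problem Setup

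A sample is a pair $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $d\ge3$. The conditional law of $y$ is arbitrary, provided the mutual information $\mathcal I=I(x;y)$ is finite. With $K$ classes, $\mathcal I\le\log K$.

**Optimization.** Step $t$ draws $B$ fresh independent samples, with inputs $X_t=[x_{t,1},\dots,x_{t,B}]$ and labels $Y_t$. The first layer $W_t\in\mathbb R^{n\times d}$ produces pre-activations $Z_t=W_tX_t$. By the chain rule, SGD with the penalty $\lambda\|W\|_F^2$ takes the form
$$W_{t+1}=\rho W_t+\Delta_tX_t^\top,\qquad \rho=1-2\mu\lambda\in(0,1),\tag{1}$$
where $\Delta_t$ is $-\mu$ times the gradient of the batch loss with respect to $Z_t$. Note that $M=B/(1-\rho)\ge B$.

**Notation.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Put $\Gamma_t=W_tW_t^\top$.

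Let $W$ have rank $n$ and let $U\in\mathbb R^{d\times k}$ have orthonormal columns. We denote by $c_i(W,U)$ the singular values of $(WW^\top)^{-1/2}WU$. They are the cosines of the principal angles between the row space of $W$ and the span of $U$. For a random row space they are typically $O(\sqrt{(n+k)/d})$, so we call
$$b=17\sqrt{(n+k)/d}$$
the *chance level*.

### 2.1. Architectures

The network may be any model that accesses its input only through $Wx$. The layers above may have any depth and may use residual connections, attention, batch normalization or dropout. We use only the following property:

> $\Delta_t$ is a measurable function of $(Z_s,Y_s)_{s\le t}$ and of initial data that are independent of the samples.

The initial data include all initial parameters and random seeds, and may depend on the task. Conditioning on the past preserves this description.

Galanti et al. (2022) assume that the norm of the layer settles down. We use a stronger, matrix version of that hypothesis.

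**Definition 2.1.** Let $\kappa\ge1$. A run is *$\kappa$-steady* on an interval if, for all $s\le t$ in it, $W_t$ has rank $n$ and
$$\Gamma_s\preceq\kappa^2\rho^{-(t-s)}\,\Gamma_t .$$

Weight decay alone multiplies $\Gamma_t$ by $\rho^2$ per step. Steadiness lets each direction shrink at half that rate, and puts no restriction on scale or condition number. For example, it holds with $\kappa=2$ if $\frac12\Gamma\preceq\Gamma_t\preceq2\Gamma$ for some fixed $\Gamma\succ0$. Some hypothesis of this kind is needed, because $\Delta_t\equiv0$ preserves the row space forever.

## 3. Theoretical Results

The idea of the proof is that a layer with short memory hardly notices a slow rotation of its inputs. We show the training run to an observer in a rotating coordinate frame, and keep moving the frame toward one that is independent of everything the observer has seen. The observer learns about the frame from the labels, and from the small lag between the layer and the frame. The first source costs $O(1+\mathcal I)$ per sample, while the second is quadratic in the speed of rotation. Balancing them gives a timescale of $M^2/d$ samples.

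The unrolling in Lemma 3.1 follows Galanti et al. (2022). Spreading a displacement over many steps to lower its cost in relative entropy is familiar from coupling by change of measure (Arnaudon et al., 2006) and privacy amplification by iteration (Feldman et al., 2018).

Fix $\kappa\ge1$ and a large absolute constant $C_1$. Set
$$\alpha=\frac{\kappa M}{d},\qquad r_\kappa=(1+\mathcal I)(\alpha+\alpha^2),$$
$$\tau=\Big\lceil \frac{C_1d(\alpha+\alpha^2)}{B}\Big\rceil,\qquad J=\lceil\log_2d\rceil,\qquad T_\kappa=J\tau .$$
Our theorems involve only the last $T_\kappa$ steps before a time $T$. In the lemmas and proofs of this section, we condition on the earlier history and shift time so that $T=T_\kappa$.

**A rotating copy of the layer.** Let $O\in\mathbb R^{d\times m}$ have orthonormal columns and be independent of the run, where $\max(3,d/2)\le m\le d$. Given rotations $Q_t\in SO(m)$, define
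$$\tilde X_t=Q_tO^\top X_t,\qquad \tilde W_0=W_0OQ_0^\top,\qquad \tilde W_{t+1}=\rho\tilde W_t+\Delta_t\tilde X_t^\top .$$
Here $\Delta_t$ comes from the original run, which is left unchanged. Define the lag and the discounted speed by
$$E_t=\tilde W_t-W_tOQ_t^\top,\qquad \omega_t=\kappa\sum_{s=1}^t\rho^{(t-s)/2}\|Q_s-Q_{s-1}\|_F .$$

**Lemma 3.1.** *If the run is $\kappa$-steady on $[0,t]$, then $\|\Gamma_t^{-1/2}E_t\|_F\le\omega_t$. If instead $\|W_s\|\le\kappa\nu$ for all $s\le t$, then $\|E_t\|_F\le\nu\omega_t$.*

*Proof.* By (1), $W_{t+1}OQ_t^\top=\rho W_tOQ_t^\top+\Delta_t\tilde X_t^\top$. Subtracting this from the recursion for $\tilde W_{t+1}$ cancels the gradient:
$$E_{t+1}=\rho E_t+W_{t+1}O(Q_t-Q_{t+1})^\top .$$
Hence $E_t=\sum_{s=1}^t\rho^{t-s}W_sO(Q_{s-1}-Q_s)^\top$, which gives the second claim. For the first, steadiness says that $\|\Gamma_t^{-1/2}W_s\|\le\kappa\rho^{-(t-s)/2}$. ∎

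**The observer's record.** We process the samples one at a time. Just before a sample, let $\mathcal G$ be generated by $O$, the initial data, all earlier samples and all rotations drawn so far. The new sample is independent of $\mathcal G$. The observer's *record* starts with $O$ and the initial data. It receives one *entry* per sample, which is a function of that sample and of $\mathcal G$. Let $\mathcal R_t$ be the record before step $t$.

Equip $SO(m)$ with the geodesic distance induced by the Frobenius norm. This distance dominates the Frobenius distance, and the diameter is at most $\pi\sqrt m$.

Start from $Q_0=I$. At each time $j\tau$, $0\le j\le J$, take a coupling between the law of $Q_{j\tau}$ given $\mathcal R_{j\tau}$ and Haar measure that minimizes the mean squared distance. Using fresh randomness, draw $Q_{(j+1)\tau}$ as the second coordinate given the first. Then
$$Q_{(j+1)\tau}\ \text{ is Haar distributed and independent of }\mathcal R_{j\tau}.\tag{2}$$
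Between these times, $Q_t$ follows a shortest geodesic at constant speed. These choices can be made measurably (Villani, 2009). Put
$$D_j^2=\mathbb E\,\mathrm{dist}(Q_{j\tau},Q_{(j+1)\tau})^2 .$$

We use Talagrand's inequality for the quadratic Wasserstein distance $\mathcal W_2$. For every probability measure $P$ on $SO(m)$,
$$\mathcal W_2(P,\mathrm{Haar})^2\le\frac{8}{m-2}\,\mathrm{KL}(P\,\|\,\mathrm{Haar}).\tag{3}$$
It follows from Bakry & Émery (1985) and Otto & Villani (2000), since the Ricci curvature is $(m-2)/4$ (Anderson et al., 2010, Appendix F).

**Lemma 3.2.** *Suppose that each entry of step $t$ has a predictive law $q$, determined by the preceding record, such that*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\text{entry}\mid\mathcal G)\,\|\,q\big)\le\mathcal I+C_0(1+\mathbb E\,\omega_t^2),\tag{4}$$
*where $C_0$ is an absolute constant. If $C_1$ is large enough in terms of $C_0$, then $D_J^2+\mathbb E\,\omega_T^2\le Cr_\kappa$.*

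*Proof.* Let $N=B\tau$. By (2) and the chain rule, $I(Q_{(j+1)\tau};\mathcal R_{(j+1)\tau})$ is a sum of $N$ conditional mutual informations, one for each new entry. Both $Q_{(j+1)\tau}$ and the preceding record are $\mathcal G$-measurable, so each term is at most the left side of (4). Applying (3) conditionally on $\mathcal R_{(j+1)\tau}$ gives
$$D_{j+1}^2\le\frac{C_2N}{d}\Big(1+\mathcal I+\max_{j\tau\le t\le(j+1)\tau}\mathbb E\,\omega_t^2\Big),\tag{5}$$
where $C_2$ depends only on $C_0$. Take $C_1\ge\max(4,400C_2)$ and define
$$D_*=2\sqrt{C_2N(1+\mathcal I)/d},\qquad u_j=D_*+2^{-j}\pi\sqrt d .$$

We prove $D_j\le u_j$ by induction. The case $j=0$ is the diameter bound. Suppose the claim holds up to $j$. We have $\sum_{l\ge0}\rho^{l/2}\le2M/B$, $\ \rho^{\tau/2}\le e^{-N/(2M)}\le\frac14$ and $u_{j-l}\le2^lu_j$. For $j\tau\le t\le(j+1)\tau$, split the sum defining $\omega_t$ into blocks of length $\tau$. Minkowski's inequality gives
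$$(\mathbb E\,\omega_t^2)^{1/2}\le\frac{2\kappa M}{N}\Big(u_j+\sum_{l=1}^j4^{1-l}u_{j-l}\Big)\le\frac{10\kappa M}{N}\,u_j.\tag{6}$$
Since $Nd\ge C_1\kappa^2M^2$, inequality (5) yields
$$D_{j+1}\le\frac{D_*}2+\frac{10\sqrt{C_2}\,\kappa M}{\sqrt{Nd}}\,u_j\le\frac{D_*+u_j}{2}=u_{j+1}.$$

Finally, $N\le(C_1+1)d(\alpha+\alpha^2)$ and $r_\kappa\ge1/d$, so $u_J^2\le u_{J-1}^2\le Cr_\kappa$. The bound on $\omega_T$ follows from (6) with $j=J-1$, because $N\ge\kappa M$. ∎

We now apply the lemma to SGD with no added noise. The observer sees only a random half of each input, and the unseen half masks the lag.

**Theorem 3.3.** *Let $n+B\le cd$ and $T\ge T_\kappa$. Let $\mathcal S$ be the event that the run is $\kappa$-steady on $[T-T_\kappa,T]$. Let $U\in\mathbb R^{d\times k}$ have orthonormal columns; it may depend on the run up to time $T-T_\kappa$. Then*
$$\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_i\big(c_i(W_T,U)-b\big)_+^2\Big]\le C(1+\mathcal I)\left[\frac{\kappa B}{\mu\lambda d}+\Big(\frac{\kappa B}{\mu\lambda d}\Big)^2\right].$$

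*Proof.* Take $m=\lceil d/2\rceil$ and let $O$ be uniformly distributed.

*Step 1: the entries.* Consider the sample $(x,y)$ in position $i$ of batch $t$. Stack the $n$ rows of $\Gamma_t^{-1/2}W_t$ and the rows $x_{t,l}^\top/\sqrt d$, $l<i$, into a matrix $S$ with $p=n+i-1$ rows. Put $G=SS^\top$ and $F=G^{-1/2}S$, so that $F$ has orthonormal rows. Call the sample *regular* if
$$\text{the run is $\kappa$-steady on }[0,t],\qquad G\succeq I/4,\qquad \|FO\|\le0.9 .$$
These conditions are checked in order, so all inverses exist when needed. Regularity is $\mathcal G$-measurable. If this sample and all earlier ones are regular, the entry is
$$(\tilde x,\ \zeta,\ |x|^2,\ y),\qquad \tilde x=Q_tO^\top x,\quad \zeta=Fx .$$
Otherwise the entry is a symbol $\dagger$.

Until a $\dagger$ occurs, the record determines $\Gamma_t$, $\tilde W_t$ and $G$. To see this inductively, note that $Sx=G^{1/2}\zeta$ reveals $W_tx$ and the inner products of $x$ with the earlier inputs of its batch. Together with $|x|^2$, these give the next $G$ within the batch. After the batch, the record determines $Z_t$, $Y_t$, $\tilde X_t$ and $X_t^\top X_t$. It therefore determines $\Delta_t$, $\tilde W_{t+1}$ and
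$$\Gamma_{t+1}=\rho^2\Gamma_t+\rho\,(Z_t\Delta_t^\top+\Delta_tZ_t^\top)+\Delta_tX_t^\top X_t\Delta_t^\top .$$

*Step 2: predicting an entry.* Suppose the entry is not $\dagger$. Given $\mathcal G$, the pair $(\tilde x,\zeta)$ is centered Gaussian with covariance
$$\Sigma_A=\begin{pmatrix}I&A^\top\\A&I\end{pmatrix},\qquad A=FOQ_t^\top,\qquad\|A\|\le0.9 .$$
The observer can form the matrix $\tilde S$ that stacks $\Gamma_t^{-1/2}\tilde W_t$ and the rows $\tilde x_{t,l}^\top/\sqrt d$, $l<i$. The difference $\tilde S-SOQ_t^\top$ consists of $\Gamma_t^{-1/2}E_t$ followed by zero rows.

Let $\hat A$ be the Frobenius projection of $G^{-1/2}\tilde S$ onto the convex set $\{\|\cdot\|\le0.9\}$. Set $\hat A=0$ if a $\dagger$ has already occurred or an inverse does not exist. Projection is nonexpansive, so Lemma 3.1 gives $\|\hat A-A\|_F\le2\omega_t$. Use the predictive law
$$q=\tfrac12\delta_\dagger+\tfrac12\,\mathcal N(0,\Sigma_{\hat A})\otimes\mathcal N(d,2d)\otimes\mathrm{law}(y).$$
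The weights $\frac12$ cost $\log2$ for every entry. For an entry other than $\dagger$, the chain rule leaves three further terms.

- *The pair $(\tilde x,\zeta)$.* The relative entropy of two centered Gaussians is the Bregman divergence of $-\frac12\log\det$. All matrices on the segment from $\Sigma_A$ to $\Sigma_{\hat A}$ have eigenvalues at least $0.1$. By Taylor's theorem, this term is at most $25\|\Sigma_A-\Sigma_{\hat A}\|_F^2\le200\,\omega_t^2$.
- *The norm.* Since $\|A\|<1$, the pair $(\tilde x,\zeta)$ specifies the projection of $x$ onto a subspace of dimension $m+p$. Given $\mathcal G$ and this pair, $|x|^2$ is a shifted $\chi^2_{d-m-p}$ variable. Its density is at most $C/\sqrt d$, because $d-m-p\ge d/4$. The expected negative log-density of $\mathcal N(d,2d)$ at $|x|^2$ is $\frac12\log(4\pi d)+\frac12$. So this term has expectation at most $C$.
- *The label.* Given $\mathcal G$, the preceding coordinates are functions of $x$. By data processing, this term has expectation at most $\mathcal I$.

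This proves (4), so Lemma 3.2 applies.

*Step 3: comparison with an independent rotation.* Let $\mathcal A$ be the event that $\mathcal S$ holds and all samples are regular. The matrices $F$ are independent of $O$. Lemma A.1(i)–(ii) and a union bound therefore give
$$n\,\mathbb P(\mathcal S\setminus\mathcal A)\le CnBT_\kappa e^{-cd}\le Cr_\kappa,\tag{7}$$
where we used $BT_\kappa\le Cd\,r_\kappa\log d$.

Write $F_T=\Gamma_T^{-1/2}W_T$ and $Q'=Q_{(J+1)\tau}$. Let $A_T$ be the projection of $\Gamma_T^{-1/2}\tilde W_T$ onto $\{\|\cdot\|\le1\}$, and set $A_T=0$ if a $\dagger$ occurred or $\Gamma_T$ is singular. By (2), $Q'$ is Haar distributed and independent of $(A_T,O)$. On $\mathcal A$, Lemma 3.1 gives $\|F_TOQ_T^\top-A_T\|_F\le\omega_T$, and hence
$$\|F_TO-A_TQ'\|_F\le\omega_T+\|Q_T-Q'\|_F.\tag{8}$$

Let $\varphi(H)$ be the Frobenius distance from $H$ to $\{\|\cdot\|\le b\}$. This function is convex and $1$-Lipschitz, and $\varphi(H)^2=\sum_i(\sigma_i(H)-b)_+^2$. The run is independent of $O$, and $\mathbb E[OO^\top]=\frac mdI$. By Jensen's inequality and (8),
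$$\begin{aligned}\mathbb E\big[\mathbf 1_{\mathcal S}\,\varphi(F_TU)^2\big]&\le\mathbb E\big[\mathbf 1_{\mathcal S}\,\varphi(\tfrac dmF_TOO^\top U)^2\big]\\&\le2\,\mathbb E\,\varphi(\tfrac dmA_TQ'O^\top U)^2+16\big(\mathbb E\,\omega_T^2+D_J^2\big)+4n\,\mathbb P(\mathcal S\setminus\mathcal A).\end{aligned}$$
The first term is at most $C/d\le Cr_\kappa$ by Lemma A.1(iii). The other two are at most $Cr_\kappa$ by Lemma 3.2 and (7). ∎

In particular, the expected number of cosines above $b+\epsilon$, counted on steady runs, is at most $Cr_\kappa/\epsilon^2$. If $U$ spans the directions on which the label depends, this bounds the number of learned features. If $U$ spans the row space of $W_{T-T_\kappa}$, it shows that all but this many directions are replaced within $T_\kappa$ steps. The second reading needs no low-dimensional structure in the task. In both cases, a smaller batch, a larger learning rate or stronger weight decay lowers the bound.

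The restrictions on width, batch size and steadiness can be removed if the upper layers have limited resolution.

**Theorem 3.4.** *Suppose that independent $\mathcal N(0,\nu^2)$ noise, $\nu>0$, is added to every entry of $Z_t$. Let $n$ and $B$ be arbitrary and $T\ge T_\kappa$. Let $\mathcal S'$ be the event that $\|W_t\|\le R:=\kappa\nu$ throughout $[T-T_\kappa,T]$. On an extension of the probability space, there is a random matrix $H$, with law invariant under right multiplication by $SO(d)$, such that*
$$\mathbb E\big[\mathbf 1_{\mathcal S'}\|W_T-H\|_F^2\big]\le CR^2r_\kappa .$$
*In particular, on $\mathcal S'$ the matrix $W_T-H$ is within $\epsilon R$ in operator norm of a matrix $W'$ with $\mathbb E[\mathbf 1_{\mathcal S'}\operatorname{rank}W']\le Cr_\kappa/\epsilon^2$.*

*Proof.* Take $O=I_d$ and regard the noise as part of the sample. As long as the norm bound has held, the entry is $(\tilde x,z,y)$, where $z$ is the noisy pre-activation. Afterwards it is $\dagger$. Until then, the record determines $\tilde W_t$.

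Give $\dagger$ probability $\frac12$. Otherwise predict $\tilde x\sim\mathcal N(0,I)$, then $z\sim\mathcal N(\tilde W_t\tilde x,\nu^2I)$, and $y$ by its marginal law. The true conditional mean of $z$ is $(\tilde W_t-E_t)\tilde x$, so predicting $z$ costs $\|E_t\|_F^2/(2\nu^2)\le\omega_t^2/2$ by Lemma 3.1. The remaining terms cost at most $\log2+\mathcal I$. Thus (4) holds.

Let $\hat W$ be the projection of $\tilde W_T$ onto $\{\|\cdot\|\le R\}$, or $0$ if a $\dagger$ occurred. Put $H=\hat WQ_{(J+1)\tau}$. Its law is invariant by (2). On $\mathcal S'$,
$$\|W_T-H\|_F\le\nu\omega_T+R\,\|Q_T-Q_{(J+1)\tau}\|_F,$$
and Lemma 3.2 gives the first claim. For the second, keep the singular values of $W_T-H$ that exceed $\epsilon R$. ∎

## 4. Low-Rank Bias and Generalization

We next show that Theorem 3.3 constrains the test error, and that its exponent cannot be lowered.

### 4.1. Setup

**Task.** Fix $U\in\mathbb R^{d\times k}$ with orthonormal columns, and let $P=UU^\top$ and $P^\perp=I-P$. Set $y=1$ if $|U^\top x|^2$ exceeds its median $m_k$, and $y=-1$ otherwise. The first layer $W=U^\top$ permits zero error. By symmetry,
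$$\mathbb E\,y=0,\qquad\mathbb E[yxx^\top]=\vartheta P,\qquad \vartheta=\tfrac1k\,\mathbb E\,\big|\chi^2_k-m_k\big| .$$
For $k\ge2$, the variable $\chi_k^2$ has variance $2k$ and density at most $C/\sqrt k$. Hence $c/\sqrt k\le\vartheta\le\sqrt{2/k}$.

**Evaluation.** We measure a first layer by $\Pi(W)=\mathbb E\big[\mathbb E[y\mid Wx]^2\big]$, computed on a fresh sample. The best classifier based on $Wx$ has error $\frac12(1-\mathbb E|\mathbb E[y\mid Wx]|)$. This lies between $\frac12(1-\sqrt{\Pi(W)})$ and $\frac12(1-\Pi(W))$.

### 4.2. Results

**Corollary 4.1.** *For this task, under the assumptions of Theorem 3.3,*
$$\mathbb E\big[\mathbf 1_{\mathcal S}\,\Pi(W_T)\big]\le C\Big(\frac{n+k}{d}+\frac{r_\kappa}{k}\Big).$$

*Proof.* Pad the cosines $c_i=c_i(W,U)$ with zeros to length $k$. Use principal vectors as orthonormal bases of the two subspaces, and let $\xi\in\mathbb R^k$ be the coordinates of $Px$. Expand $y=\sum_{\beta\ne0}\hat y_\beta h_\beta(\xi)$ in normalized Hermite polynomials. Mehler's formula gives
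$$\Pi(W)=\sum_{\beta\ne0}\hat y_\beta^2\prod_ic_i^{2\beta_i}.$$
Since $y$ is radial in $\xi$, the coefficient $\hat y_\beta$ is invariant under permutations of $\beta$. Each product is at most $c_i^2$ for any $i$ with $\beta_i>0$. Averaging over permutations gives
$$\Pi(W)\le\frac1k\sum_ic_i^2\le2b^2+\frac2k\sum_i(c_i-b)_+^2 .$$
Now apply Theorem 3.3. ∎

Thus, when $\kappa=O(1)$, $n+k\ll d$ and $M\ll d\sqrt k$, steady runs leave the test error near $\frac12$, whatever the depth and however long the training.

For the converse, take the two-layer quadratic network and class-weighted linear loss
$$f_W(x)=|Wx|^2,\qquad\ell(f,y)=-\lambda(1-\vartheta+y)f.\tag{9}$$
The resulting update is a Hebbian rule of the kind introduced by Oja (1982). The class weights are chosen so that, on average, the gradient offsets weight decay exactly on the span of $U$.

**Theorem 4.2.** *Let $L=\log d$. There are absolute constants $c_1,c_2>0$ with the following property. Suppose that $M\le d^2$ and*
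$$C\le k\le c_2\min\big\{(M/d)^2L^{-4},\ dL^{-2}\big\}.$$
*Train (9) with $n=\lfloor k/4\rfloor$, starting from independent $\mathcal N(0,1/d)$ weights. Put $T_+=\lfloor c_1M^2/(BkL)\rfloor$. Then $T_+\ge T_{21}$, and with probability at least $1-Ce^{-ck}-1/d$:*

1. *the run is $21$-steady on $[0,T_+]$;*
2. *for every $T\in[T_{21},T_+]$, all $n$ cosines $c_i(W_T,U)$ are at least $0.99$, and $\Pi(W_T)\ge c$.*

*Proof.* We choose $c_1$ small and then $c_2$ small. Put
$$\chi=d\sqrt k/M\le\sqrt{c_2}\,L^{-2},\qquad \eta=(1-\rho)\vartheta\le\tfrac12(1-\rho).$$
Then $B/\eta\le CM\sqrt k$. The hypotheses force $M\ge d$, so
$$M^2L/(Bd)\le T_{21}\le CM^2L/(Bd).$$
It follows that $T_{21}\le T_+$ and $\eta T_{21}\ge cL/\chi\ge L$.

*The mean trajectory.* With $h=1-\vartheta+y\in[-2,2]$, the update is
$$W_{t+1}=W_t(I-\eta P^\perp)+\sum_{i=1}^B\Xi_{t,i},\qquad \Xi_{t,i}=\frac1MW_t\big(h_{t,i}x_{t,i}x_{t,i}^\top-\mathbb E[hxx^\top]\big).$$
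Define $\bar W_t=W_0P+(1-\eta)^tW_0P^\perp$ and $w_t=\sqrt{k/d}+(1-\eta)^t$.

By (11) in Appendix A, with probability at least $1-Ce^{-ck}$, the $n$ singular values of $\sqrt{d/k}\,W_0P$ and of $W_0P^\perp$ all lie in $[\frac14,2]$. Condition on such a $W_0$. The singular values of $\bar W_t$ then lie in $[w_t/6,\,2w_t]$.

*The fluctuations.* We have
$$W_t-\bar W_t=\sum_{s<t,\,i}\Xi_{s,i}P+\sum_{s<t,\,i}(1-\eta)^{t-1-s}\,\Xi_{s,i}P^\perp.\tag{10}$$
Let $t_*$ be the first time at which $\|W_t-\bar W_t\|>w_t/100$. Fix $t\le T_+$ and keep only the terms with $s<t_*$, for which $\|W_s\|\le3w_s$. Both sums are then matrix martingales.

By the Gaussian fourth-moment formula, the left and right conditional second moments of $\Xi_{s,i}P$ have norm at most $Cw_s^2k/M^2$. Those of $\Xi_{s,i}P^\perp$ have norm at most $Cw_s^2d/M^2$. The predictable variations of the two sums are therefore at most
$$\frac{CkB}{M^2}\sum_{s<t}w_s^2\le C\,\frac kd\Big(\frac{Btk}{M^2}+\chi\Big)\le Cw_t^2\Big(\frac{c_1}L+\chi\Big)$$
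and
$$\frac{CdB}{M^2}\sum_{s<t}(1-\eta)^{2(t-1-s)}w_s^2\le C\chi\Big(\frac kd+\eta t(1-\eta)^{2t}\Big)\le Cw_t^2\chi L .$$
For the last inequality, note that $\eta t(1-\eta)^{2t}\le1/d$ when $\eta t>L$.

Except with conditional probability $d^{-20}$, a sample satisfies
$$|x|^2\le CdL,\qquad|Px|^2\le CkL,\qquad|W_sx|^2\le Cw_s^2kL .$$
Truncate each term to this event and recenter it. There are at most $d^4$ samples, so with probability at least $1-d^{-16}$ none is truncated. By Cauchy–Schwarz, recentering changes each sum by at most $Cd^{-5}$. The variation bounds remain valid. The modified increments of both sums have norm at most $Cw_tL\sqrt{kd}/M=Cw_tL\chi/\sqrt d$.

The matrix Freedman inequality (12) now bounds both modified sums, with probability at least $1-d^{-7}$, by
$$Cw_t\big(\sqrt{c_1}+L\sqrt\chi+L^2\chi/\sqrt d\big)\le w_t/400 .$$
If $t_*=t$, the retained terms are all the terms of (10), so this bound contradicts the definition of $t_*$. A union bound over $t\le T_+\le d^4$ shows that $t_*>T_+$ with probability at least $1-1/d$.

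*Conclusion.* On this event, the singular values of $W_t$ lie in $[w_t/7,\,3w_t]$. Moreover, $w_t^2\ge(1-\eta)^{2(t-s)}w_s^2\ge\rho^{t-s}w_s^2$ for $s\le t$. This proves $21$-steadiness.

For $T\in[T_{21},T_+]$ we have $(1-\eta)^T\le1/d$, so $\|W_TP^\perp\|\le2/d+w_T/100\le w_T/50$. Every unit vector $v$ in the row space therefore has $|P^\perp v|\le7/50$, which gives the bound on the cosines. Finally,
$$\mathbb E[yf_{W_T}(x)]=\vartheta\|W_TU\|_F^2\ge c\,\vartheta nw_T^2,\qquad\operatorname{Var}f_{W_T}(x)=2\|\Gamma_T\|_F^2\le Cnw_T^4 .$$
Since $\mathbb E\,y=0$ and $f_{W_T}$ is a function of $W_Tx$, Cauchy–Schwarz gives $\Pi(W_T)\ge c\,\vartheta^2n\ge c$. ∎

**Sharpness.** Let $Cd\log^2d\le M\le d^{3/2}$ and $B\le cd$, and take the largest $k$ allowed in Theorem 4.2. At $T=T_{21}$, the left side of Theorem 3.3 is at least $c(M/d)^2/\log^4d$, while the right side is $O((M/d)^2)$. For larger $M$ the upper bound exceeds $d$ and imposes no constraint.

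**The memory exceeds the averaging window.** Suppose the task is rotated by a Haar matrix, and an arbitrary learner sees $N\ge1$ samples. Its output has at most $N\log2$ nats of information about the rotation. By (3), Lemma A.1(iii) and the Lipschitz property of $\varphi$, it satisfies $\mathbb E\sum_i(c_i-b)_+^2\le CN/d$. Matching the network above therefore requires $N\gtrsim M^2/(d\log^4d)$. When $M\gg d\log^4d$, that network knows far more than the $M$ samples in its averaging window could have taught it.

## 5. Conclusions

A layer trained with weight decay has to be rebuilt continually from new inputs. On isotropic data, only the labels can correct the errors made in rebuilding it. For narrow, steady first layers and labels of bounded information, this limits the number of persistent directions to $O(M/d+(M/d)^2)$, at any depth and for any length of training. The square law is attained up to logarithms, and it determines when an explicit task can be learned.

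We have not optimized constants, and our example uses a tailored loss. Particular architectures may retain fewer directions than the general bound allows. It remains open to treat momentum, repeated passes over a finite training set, and hidden layers, whose inputs are not isotropic.

## Appendix A. Auxiliary Estimates

We use two standard results. First, for $a\ge a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie in
$$\big[\sqrt a-\sqrt{a'}-u,\ \sqrt a+\sqrt{a'}+u\big]\tag{11}$$
with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012).

Second, consider an $n\times d$ matrix martingale starting at zero. Suppose its increments have norm at most $R$, and its left and right predictable variations have norm at most $v$. Then its norm exceeds $u$ with probability at most
$$(n+d)\exp\Big(-\frac{u^2/2}{v+Ru/3}\Big)\tag{12}$$
(Tropp, 2011).

**Lemma A.1.** *In (i) and (ii), assume $n+B\le cd$ and $m=\lceil d/2\rceil$.*

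*(i) Let $V\in\mathbb R^{n\times d}$ have orthonormal rows, and let $X\in\mathbb R^{d\times j}$, $j<B$, be standard Gaussian. If $S$ stacks $V$ and $X^\top/\sqrt d$, then $SS^\top\succeq I/4$ with probability at least $1-Ce^{-cd}$.*

*(ii) If $F$ has $p\le n+B$ orthonormal rows and $O$ is uniform, then $\|FO\|\le0.9$ with probability at least $1-Ce^{-cd}$.*

*(iii) Let $d/2\le m\le d$. If $A\in\mathbb R^{n\times m}$ and $V\in\mathbb R^{m\times k}$ have norm at most $1$ and $Q$ is Haar on $SO(m)$, then $\mathbb E\,\varphi(\frac dmAQV)^2\le C/d$.*

*Proof.* (i) By (11), with the stated probability $\|VX\|/\sqrt d\le\frac14$ and $\|X^\top X/d-I\|\le\frac14$. Then $\|SS^\top-I\|\le\frac12$.

(ii) For a fixed unit vector $v$, concentration on the sphere gives $|O^\top v|\le0.8$ except with probability $Ce^{-c'd}$, where $c'$ is absolute. Apply this on a $\frac19$-net of the unit sphere of the row space of $F$, which can be chosen with at most $19^p$ points. If $c$ is small enough, a union bound gives $\|FO\|\le0.8\cdot\frac98=0.9$ with the stated probability.

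(iii) For unit vectors $a,v$, the spherical cap bound gives $\mathbb P(|a^\top AQVv|>u)\le2e^{-mu^2/2}$. Using $\frac14$-nets of sizes at most $9^n$ and $9^k$, we obtain
$$\mathbb P\Big(\|AQV\|>6\sqrt{(n+k)/m}+2u\Big)\le2\cdot9^{n+k}e^{-9(n+k)/2}e^{-mu^2/2}\le2e^{-2n}e^{-mu^2/2}.$$
We have $\frac dm\cdot6\sqrt{(n+k)/m}\le b$, and there are at most $n$ nonzero singular values. Integrating the tail bounds the expectation by $Cne^{-2n}/m\le C/d$. ∎

## References

- Anderson, G., Guionnet, A., and Zeitouni, O. *An Introduction to Random Matrices*. Cambridge University Press, 2010.
- Arnaudon, M., Thalmaier, A., and Wang, F.-Y. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
- Bakry, D. and Émery, M. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
- Barzilai, D. and Shamir, O. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
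- Chen, F., Kunin, D., Yamamura, A., and Ganguli, S. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.
- Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. Privacy amplification by iteration. *FOCS*, 2018.
- Galanti, T., Siegel, Z., Gupte, A., and Poggio, T. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794, 2022.
- Ji, Z. and Telgarsky, M. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.
- Le, T. and Jegelka, S. Training invariances and the low-rank phenomenon: Beyond linear networks. *ICLR*, 2022.
- Liang, S., Jacobs, T., and Montúfar, G. Implicit bias of SGD in multivariate ReLU networks: Effective width collapse. arXiv:2607.03613, 2026.
- Mousavi-Hosseini, A., Park, S., Girotti, M., Mitliagkas, I., and Erdogdu, M. Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*, 2023.
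- Ng, A. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- Oja, E. Simplified neuron model as a principal component analyzer. *J. Math. Biol.*, 1982.
- Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- Pashakhanloo, F. and Koulakov, A. Stochastic gradient descent-induced drift of representation in a two-layer neural network. *ICML*, 2023.
- Timor, N., Vardi, G., and Shamir, O. Implicit regularization towards rank minimization in ReLU networks. arXiv:2201.12760, 2022.
- Tropp, J. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012.
- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.
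- Wang, X. and Aitchison, L. How to set AdamW's weight decay as you scale model and dataset size. arXiv:2405.13698, 2024.
- Wang, Z. and Jacot, A. Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank. arXiv:2305.16038, 2023.
- Warmuth, M., Kotłowski, W., and Amid, E. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625; *ALT*, 2021.
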